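# Resolvents of equilibrium problems on complete CAT(1) spaces of arbitrary diameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study monotone equilibrium problems, under the standard convexity and semicontinuity conditions, on a closed convex subset $K$ of a complete CAT(1) space. Without admissibility or the convex hull finite property, we show that Kimura's resolvent is single-valued on the open $\pi/2$-neighborhood of $K$. If $K$ is bounded, of any diameter, then its iterates are asymptotically regular with the optimal order $n^{-1/2}$. This gives approximate solutions and a minimax theorem without compactness. If the space is admissible, then an exact solution always exists, and we determine all continuous radial perturbations which define a resolvent on every admissible complete CAT(1) space.

2020 *Mathematics Subject Classification.* 90C33, 47H05, 49J35, 53C23.

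*Key words and phrases.* equilibrium problem, resolvent, CAT(1) space, asymptotic regularity, minimax theorem.

## 1. INTRODUCTION

Given a bifunction $f\colon K\times K\to\mathbb R$, the equilibrium problem asks for a point $z\in K$ with
$$f(z,y)\ge 0$$
for all $y\in K$. For monotone bifunctions on linear spaces, its theory goes back to Blum and Oettli [1]. Combettes and Hirstoaga [5] developed the theory of resolvents in Hilbert spaces.

Kimura and Kishi [13] carried the resolvent over to Hadamard spaces with the convex hull finite property, which requires the closed convex hull of each finite set to have the fixed point property for continuous mappings. Kumam and Chaipunya [18] removed this hypothesis for Hadamard spaces. The hypothesis is hard to verify, since such hulls need not be compact [7, 19].

The basic result in positive curvature is due to Kimura [11, Theorems 4.5 and 4.6]. Let $X$ be a complete CAT(1) space which has the convex hull finite property and is admissible, meaning that all distances are less than $\pi/2$. Kimura proved that the perturbation $-\log\cos d$ defines a single-valued resolvent $R_f$ on $X$. When also $\operatorname{diam}X<\pi/2$, he deduced that a solution exists and that the iterates of $R_f$ are $\Delta$-convergent. This resolvent was studied further in [12, 16], and Sasaki [21] gave sufficient conditions for other perturbations to define a resolvent. For convex minimization on admissible spaces, Kimura and Kohsaka [15] derived the existence of solutions from a boundedness assumption on the proximal sequence.

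In this paper, we keep Kimura's conditions (E1)–(E4) on $f$ and drop both admissibility and the convex hull finite property. We first show that $R_f$ is single-valued on $\{x\mid d(x,K)<\pi/2\}$ for every closed convex subset $K$ of a complete CAT(1) space. Our main result, Theorem 4.3, states that every bounded orbit $x_n=R_f^nx$ satisfies
$$d(x_{n-1},x_n)=O(n^{-1/2}).$$
Its diameter may be arbitrarily large, and no solution is assumed to exist. In Hilbert spaces this order is due to Brézis and Lions [3], and it is optimal [8]. The usual proof uses the distance to a solution as a Lyapunov function. In our setting the distance functions need not be convex beyond $\pi/2$, so we study instead how much the polygonal path through the iterates must turn.

Consequently, if $K$ is bounded, then for every $\varepsilon>0$ there is $z\in K$ with
$$f(z,y)+\varepsilon d(z,y)\ge0$$
for all $y\in K$. This implies the minimax equality for semicontinuous convex-concave functions on all bounded complete geodesic CAT(1) spaces. The minimax theorems of [23] and [17] use compactness and nonpositive curvature, respectively. They allow quasiconvex functions, which we show to be impossible here.

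On admissible complete CAT(1) spaces, we can take $\varepsilon=0$. Thus [11, Theorem 4.5] remains true when the perturbation is deleted. From this we obtain necessary and sufficient conditions for a continuous function of the distance to define a resolvent on all such spaces. We also obtain $\Delta$-convergence of the iterates there, and a bound on their steps with an absolute constant.

## 2. PRELIMINARIES

A geodesic is an isometric embedding of a compact interval. A metric space $X$ is a CAT(1) space if points at distance less than $\pi$ are joined by a geodesic, and geodesic triangles of perimeter less than $2\pi$ are no thicker than their comparison triangles in $\mathbb S^2$. If $d(x,y)<\pi$, then the geodesic $[x,y]$ is unique, and we write $m(x,y)$ for its midpoint. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

We call $K\subset X$ *convex* if any two of its points are joined by a geodesic of $X$ lying in $K$. A function $g\colon K\to\,]-\infty,+\infty]$ is *convex* if it is convex along every geodesic in $K$. A real function $g$ is *upper hemicontinuous* if $\limsup_{t\downarrow0}g(c(t))\le g(c(0))$ for every geodesic $c$ in $K$. In admissible spaces, these are the notions used in [11].

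We use the following standard facts; see [4, Chapters I.1, I.2 and II.1–II.3]. The ball $B(x,\pi/2)$ is convex, and $d(x,\cdot)$ is convex on it. The Alexandrov angle $\angle_z(x,w)$ satisfies the triangle inequality and is at most the corresponding angle of a comparison triangle. If $0<d(x,z)<\pi$ and a geodesic $c$ leaves $z$ at angle $\alpha$ with $[z,x]$, then the right derivative of $d(x,c(t))$ at $t=0$ is $-\cos\alpha$. This is the first variation formula.

For a triangle of perimeter less than $2\pi$, comparison gives
$$\cos d(m(y,y'),x)\cos\frac{d(y,y')}2\ge\frac{\cos d(y,x)+\cos d(y',x)}2;\tag{2.1}$$
see [14]. If $a=d(z,x)$ and $b=d(z,w)$ belong to $]0,\pi[$, then
$$\cos d(x,w)\le\cos a\cos b+\sin a\sin b\cos\angle_z(x,w).\tag{2.2}$$
For perimeter less than $2\pi$, this is the angle comparison. Otherwise $|d(x,w)-\pi|\le a+b-\pi<\pi$, so that $\cos d(x,w)\le\cos(a+b)$, and (2.2) again holds.

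We also use the spherical law of cosines in the form
$$\sin^2\frac c2=\sin^2\frac{a-b}2+\sin a\sin b\sin^2\frac\alpha2,\tag{2.3}$$
where $a,b,c$ are the sides of a triangle in $\mathbb S^2$ and $\alpha$ is the angle opposite to $c$.

The next lemma is a form of a well-known intersection property; compare [6] and [11, Lemma 3.3].

**Lemma 2.1.** *Let $X$ be a complete CAT(1) space, $x\in X$, and $r<\pi/2$. Every nonempty family of closed convex subsets of $\bar B(x,r)$ with the finite intersection property has a common point.*

*Proof.* Geodesics between points of $\bar B(x,r)$ are unique, so we may assume that the family is closed under finite intersections. Let $\rho\le r$ be the supremum of $d(x,C)$ over its members $C$. The sets $C\cap\bar B(x,\delta)$, where $\rho<\delta<\pi/2$, form a filter base of nonempty closed sets. For two points $y,y'$ of such a set, we have $m(y,y')\in C$, and (2.1) gives
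$$\cos\frac{d(y,y')}2\ge\frac{\cos\delta}{\cos d(x,C)}.$$
The right-hand side can be made arbitrarily close to $1$. Hence the filter base is Cauchy, and its limit lies in every $C$. $\square$

For a bifunction $f\colon K\times K\to\mathbb R$ on a convex set $K$, the conditions of [1, 11] are:

- (E1) $f(y,y)=0$ for $y\in K$;
- (E2) $f(y,z)+f(z,y)\le0$ for $y,z\in K$;
- (E3) each $f(y,\cdot)$ is convex and lower semicontinuous;
- (E4) each $f(\cdot,z)$ is upper hemicontinuous.

We write $\operatorname{Equil}f$ for the set of solutions. The classical dual gap function
$$G_f(z)=\sup_{y\in K}f(y,z)\in[0,+\infty]$$
is convex and lower semicontinuous. The following is Minty's lemma, as used in [1, 11].

**Lemma 2.2.** *If $f$ satisfies (E1)–(E4) on a convex set $K$, then $\operatorname{Equil}f=\{z\in K\mid G_f(z)=0\}$.*

*Proof.* A solution $z$ satisfies $G_f(z)=0$ by (E2). Conversely, let $G_f(z)=0$, and let $c\colon[0,\ell]\to K$ be a geodesic from $z$ to $w\ne z$. For $0<t<\ell$,
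$$0=f(c(t),c(t))\le\frac t\ell f(c(t),w)+\Bigl(1-\frac t\ell\Bigr)f(c(t),z)\le\frac t\ell f(c(t),w).$$
Thus (E4) gives $f(z,w)\ge0$. $\square$

## 3. CONVEX FUNCTIONS NEAR ALMOST STRAIGHT PATHS

A convex function of one variable which vanishes at $0$ and is bounded above on a long interval $[0,\ell]$ cannot increase rapidly at $0$. In this section we prove a substitute for this fact along almost straight paths in a CAT(1) space $X$. The paths may be much longer than $\pi$, and the function need not be continuous.

Let $p_0,\dots,p_M\in X$ satisfy $0<d(p_{i-1},p_i)<\pi$. The *polygonal path* with these vertices is the concatenation $\gamma\colon[0,\ell]\to X$ of the geodesics $[p_{i-1},p_i]$, parametrized by arc length. Its *total turning* is
$$\Theta=\sum_{i=1}^{M-1}\theta_i,\qquad\theta_i=\pi-\angle_{p_i}(p_{i-1},p_{i+1}).$$
Reversing a path or passing to a subpath does not increase the total turning.

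The first lemma is a chord estimate of a familiar kind; see [20] for general results on total curvature. We include a proof of the form we need.

**Lemma 3.3.** *Let $\gamma$ be a polygonal path with length $\ell\le1$ and total turning $\Theta<\pi/2$. Then*
$$d(p_0,p_M)\ge\ell\cos\Theta\quad\text{and}\quad\angle_{p_0}(p_1,p_M)\le\Theta.$$
*If $\ell=1$, then also $d(m(p_0,p_M),\gamma(1/2))\le\Theta$.*

*Proof.* Let $\ell_i$ and $\Theta_i$ be the length and total turning of the subpath from $p_0$ to $p_i$. We show by induction that
$$d(p_0,p_i)\ge\ell_i\cos\Theta,\qquad\angle_{p_i}(p_0,p_{i-1})\le\Theta_i.$$
This is clear for $i=1$. If it holds for some $i<M$, then
$$\angle_{p_i}(p_0,p_{i+1})\ge\pi-\theta_i-\Theta_i=\pi-\Theta_{i+1}.$$
Consider the comparison triangle with sides $a=d(p_0,p_i)$, $b=d(p_i,p_{i+1})$, and $c=d(p_0,p_{i+1})$, all at most $1$. Its angle at $\bar p_i$ is $\pi-\beta$, where $0\le\beta\le\Theta_{i+1}$. The distance from $\bar p_0$ is convex along $[\bar p_i,\bar p_{i+1}]$ and has initial derivative $\cos\beta$. Therefore
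$$c\ge a+b\cos\beta\ge\ell_{i+1}\cos\Theta.$$
In particular $a<c$, so $\cos a>\cos b\cos c$, and the angle $\alpha$ at $\bar p_{i+1}$ is less than $\pi/2$. The law of sines gives $\sin\alpha=\sin\beta\sin a/\sin c\le\sin\beta$. Hence
$$\angle_{p_{i+1}}(p_0,p_i)\le\alpha\le\beta\le\Theta_{i+1},$$
which completes the induction. Applying the result to the reversed path, we get the angle estimate at $p_0$.

Let $\ell=1$ and $\rho=d(m(p_0,p_M),\gamma(1/2))\le1$. By (2.1), $\cos\rho\cos(\frac12\cos\Theta)\ge\cos\frac12$. Thus
$$\frac{\rho^2}2\le-\log\cos\rho\le\log\cos\frac{\cos\Theta}2-\log\cos\frac12\le\frac{1-\cos\Theta}2\tan\frac12\le\frac{\Theta^2}2.\qquad\square$$

**Lemma 3.4.** *If $d(p,q)<\pi/2$ and $d(p,q')<\pi/2$, then $d(m(p,q),m(p,q'))\le d(q,q')$.*

*Proof.* By comparison, it suffices to work in $\mathbb S^2$. For $a,b\in[0,\pi/2[$, neither term on the right of (2.3) increases when $a$ and $b$ are both halved. $\square$

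The next proof uses repeated replacement by midpoints, as in Birkhoff's curve shortening; see [2] for that process in CAT(1) geometry. We stop after a fixed number of rounds and control the values of a convex function by a random walk.

**Lemma 3.5.** *Let $k\ge1$ be an integer and $\eta=2^{-k}/20$. Let $\gamma$ be a polygonal path with vertices $p_0,\dots,p_M$ in a convex set $K$. Suppose that its length is at least $(k+1)/2$ and its total turning is at most $\eta$. Then there is $y\in K$ such that*
$$\frac25\le d(p_0,y)\le1,\qquad\angle_{p_0}(p_1,y)\le\frac\pi4,$$
*and*
$$g(y)\le\frac1{\sqrt k}\max_{0\le i\le M}g(p_i)$$
*for every convex function $g\colon K\to\mathbb R$ with $g(p_0)=0$.*

*Proof.* Put $y_j^0=q_j=\gamma(j/2)$ for $0\le j\le k+1$. For $i=0,\dots,k-1$, define
$$y_0^{i+1}=p_0,\qquad y_j^{i+1}=m(y_{j-1}^i,y_{j+1}^i)\quad(1\le j\le k-i).$$
We claim that these are well-defined points of $K$ and that
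$$d(y_j^i,q_j)\le(2^i-1)\eta\le\frac1{20}.$$
This is clear for $i=0$. Suppose that it holds for some $i<k$. Each of $y_{j-1}^i,q_{j-1}$ is then within $11/10<\pi/2$ of each of $y_{j+1}^i,q_{j+1}$. Hence $y_j^{i+1}\in K$ is defined, and two applications of Lemma 3.4 give
$$d(y_j^{i+1},m(q_{j-1},q_{j+1}))\le2(2^i-1)\eta.$$
Lemma 3.3 gives $d(m(q_{j-1},q_{j+1}),q_j)\le\eta$, and the claim follows.

Let $y=y_1^k$. Since $\eta\le1/40$, Lemma 3.3 yields $0.49\le d(p_0,q_1)\le1/2$ and $\angle_{p_0}(p_1,q_1)\le1/40$. As $d(y,q_1)\le1/20$, we obtain $2/5\le d(p_0,y)\le1$. By (2.3), the comparison angle $\beta$ at $p_0$ of the triangle $p_0,q_1,y$ satisfies
$$\frac\beta\pi\le\sin\frac\beta2\le\frac{\sin(1/40)}{\sin(2/5)}<\frac1{15}.$$
Therefore $\angle_{p_0}(p_1,y)\le1/40+\pi/15<\pi/4$.

It remains to estimate $g(y)$. Put $H=\max_ig(p_i)\ge0$. By convexity, $g\le H$ on $\gamma$. Let $S_i$ be the simple symmetric random walk on $\mathbb Z$ with $S_0=0$, and put $w_i(j)=\mathbb P(-j<S_i\le j)$. Then $w_i(0)=0$, and for $j\ge1$,
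$$w_0(j)=1,\qquad w_{i+1}(j)=\frac{w_i(j-1)+w_i(j+1)}2.$$
Induction and convexity give $g(y_j^i)\le Hw_i(j)$. Hence
$$g(y)\le H\,\mathbb P(S_k\in\{0,1\})=\frac H{2^k}\binom k{\lceil k/2\rceil}\le\frac H{\sqrt k}.\qquad\square$$

## 4. RESOLVENTS ON AN ARBITRARY COMPLETE CAT(1) SPACE

For $x\in X$, put $\Phi_x(y)=-\log\cos d(x,y)$ if $d(x,y)<\pi/2$, and $\Phi_x(y)=+\infty$ otherwise. This perturbation was introduced for convex functions by Kajimura and Kimura [9]. It is continuous and convex on $B(x,\pi/2)$. Define
$$R_fx=\{z\in K\cap B(x,\pi/2)\mid f(z,y)+\Phi_x(y)-\Phi_x(z)\ge0\text{ for all }y\in K\}.$$
In an admissible space, this is the resolvent of [11]. It is empty when $d(x,K)\ge\pi/2$, so the domain in the following theorem is the largest possible.

**Theorem 4.1.** *Let $K$ be a nonempty closed convex subset of a complete CAT(1) space $X$, and let $f\colon K\times K\to\mathbb R$ satisfy (E1)–(E4). If $d(x,K)<\pi/2$, then $R_fx\ne\emptyset$.*

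We follow the outline of [1, 11]. In place of a KKM lemma, as used in [10, 11, 18], we apply the minimax theorem for matrices. This device is classical for monotone operators; see [22].

*Proof.* The set $U=K\cap B(x,\pi/2)$ is nonempty and convex, and
$$h(z,y)=f(z,y)+\Phi_x(y)-\Phi_x(z)$$
satisfies (E1)–(E4) on $U$. For $y\in U$, consider the convex set $M(y)=\{w\in U\mid h(y,w)\le0\}$.

*Step 1. Each $M(y)$ is closed and lies in $\bar B(x,r)$ for some $r<\pi/2$.*

By lower semicontinuity, there is $\delta\in\,]0,1[$ such that $f(y,\cdot)\ge-1$ on $K\cap\bar B(y,\delta)$. Convexity along geodesics from $y$ then gives $f(y,\cdot)\ge-\pi/\delta$ on $U$. Hence $\Phi_x\le\Phi_x(y)+\pi/\delta$ on $M(y)$, which provides $r$. Since $h(y,\cdot)$ is lower semicontinuous on the closed set $K\cap\bar B(x,r)$, the set $M(y)$ is closed.

*Step 2. The sets $M(y)$ have the finite intersection property.*

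Let $y_1,\dots,y_n\in U$ and $b_{ij}=(h(y_i,y_j)-h(y_j,y_i))/2$. By (E2), $h(y_i,y_j)\le b_{ij}$. A skew-symmetric matrix game has value zero, so there is a probability vector $\mu$ with $\sum_jb_{ij}\mu_j\le0$ for all $i$.

Taking successive convex combinations of the $y_j$, we find $w\in U$ such that $g(w)\le\sum_j\mu_jg(y_j)$ for every convex $g\colon U\to\mathbb R$. In particular,
$$h(y_i,w)\le\sum_j\mu_jh(y_i,y_j)\le0$$
for all $i$.

*Step 3. Conclusion.*

Fix $y_0\in U$ and apply Lemma 2.1 to the sets $M(y)\cap M(y_0)$. We obtain $z\in U$ with $h(y,z)\le0$ for all $y\in U$. By Lemma 2.2, $h(z,y)\ge0$ for all $y\in U$. Since $\Phi_x=+\infty$ on $K\setminus U$, we have $z\in R_fx$. $\square$

The next theorem extends [11, Theorem 4.6]. Its proof is an angular version of Kimura's calculation.

**Theorem 4.2.** *Let $X$, $K$, and $f$ be as in Theorem 4.1, and let $\Omega=\{x\in X\mid d(x,K)<\pi/2\}$. Then:*

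(i) *$R_f$ is a single-valued mapping of $\Omega$ into $K$;*

(ii) *if $x_1,x_2\in\Omega$ and $d(R_fx_1,R_fx_2)<\pi$, then*
$$\frac{\cos d(x_1,R_fx_2)}{\cos d(x_1,R_fx_1)}+\frac{\cos d(x_2,R_fx_1)}{\cos d(x_2,R_fx_2)}\le2\cos d(R_fx_1,R_fx_2);$$

(iii) *the fixed point set of $R_f$ equals $\operatorname{Equil}f$, and it is closed and convex.*

*Proof.* Let $z\in R_fx$ and $w\in K\setminus\{z\}$. Take a geodesic $c\colon[0,\ell]\to K$ from $z$ to $w$. For small $t>0$,
$$\frac t\ell f(z,w)\ge f(z,c(t))\ge\Phi_x(z)-\Phi_x(c(t)).$$
Divide by $t$ and let $t\downarrow0$. If $z=x$, the right-hand side tends to $0$. Otherwise it tends to $\tan d(x,z)\cos\alpha$, where $\alpha$ is the angle between $c$ and $[z,x]$. Hence
$$f(z,w)\ge-d(z,w)\tan d(x,z)\tag{4.4}$$
for every $w\in K$, and
$$f(z,w)\ge d(z,w)\tan d(x,z)\cos\angle_z(x,w)\tag{4.5}$$
if $z\ne x$ and $0<d(z,w)<\pi$. Using (2.2) and (4.5) when $z\ne x$, and (4.4) when $z=x$, we get
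$$f(z,w)\ge\frac{d(z,w)}{\sin d(z,w)}\left(\frac{\cos d(x,w)}{\cos d(x,z)}-\cos d(z,w)\right)\tag{4.6}$$
whenever $0<d(z,w)<\pi$.

Let $z_i\in R_fx_i$ for $i=1,2$, with $d(z_1,z_2)<\pi$. If $z_1\ne z_2$, then adding two instances of (4.6) and using (E2) gives
$$\frac{\cos d(x_1,z_2)}{\cos d(x_1,z_1)}+\frac{\cos d(x_2,z_1)}{\cos d(x_2,z_2)}\le2\cos d(z_1,z_2).$$
This is an equality if $z_1=z_2$. When $x_1=x_2$, the condition $d(z_1,z_2)<\pi$ is automatic and the left-hand side is at least $2$, so $z_1=z_2$. Together with Theorem 4.1, this proves (i) and (ii).

A fixed point is a solution by (4.4). A solution $z$ is a fixed point because $\Phi_z\ge0=\Phi_z(z)$. Closedness and convexity follow from Lemma 2.2. $\square$

We come to the main result. It cannot be deduced from (ii) alone. Indeed, the rotation of the unit circle by an angle in $]0,\pi/2[$ satisfies (ii) with equality, but is not asymptotically regular. We write $\log^+t=\log\max\{1,t\}$.

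**Theorem 4.3.** *Let $K$ be a nonempty closed convex subset of a complete CAT(1) space $X$, and let $f\colon K\times K\to\mathbb R$ satisfy (E1)–(E4). Let $d(x_0,K)<\pi/2$ and $x_n=R_f^nx_0$. Suppose that $\operatorname{diam}\{x_n\mid n\ge1\}\le D$ for some $D\in\,]0,+\infty[$, and put*
$$k=\lceil64D^2\rceil,\qquad C(D)=4800(k+1)^24^k.$$
*If $0<\varepsilon\le1$ and*
$$n\ge C(D)\left(\frac1{\varepsilon^2}+\log^+\tan d(x_0,x_1)\right),$$
*then $\tan d(x_{n-1},x_n)\le\varepsilon$, and*
$$f(x_n,y)+\varepsilon d(x_n,y)\ge0$$
*for all $y\in K$.*

*Proof.* For $n\ge1$, put $s_n=d(x_{n-1},x_n)<\pi/2$ and $v_n=\tan s_n$. Let $\eta=2^{-k}/20$. By (4.4), it suffices to prove $v_n\le\varepsilon$.

*Step 1. Turning decreases $v_n$.*

If $v_n=0$, then all later terms vanish. Suppose that $v_{n+1}>0$, and put $\theta_n=\pi-\angle_{x_n}(x_{n-1},x_{n+1})$. By (4.5),
$$f(x_{n+1},x_n)\ge s_{n+1}v_{n+1},\qquad f(x_n,x_{n+1})\ge-s_{n+1}v_n\cos\theta_n.$$
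Thus (E2) gives $v_{n+1}\le v_n\cos\theta_n$. In particular, $\{v_n\}$ is nonincreasing and $\theta_n<\pi/2$. Moreover,
$$\theta_n^2\le-2\log\cos\theta_n\le2\log\frac{v_n}{v_{n+1}}.\tag{4.7}$$

*Step 2. Let $a,M\ge1$ be integers and $b=a+M$. If $Ms_b\ge(k+1)/2$, then*
$$\log\frac{v_a}{v_b}\ge\frac{\eta^2}{2M}.\tag{4.8}$$

Note that $v_b>0$, and suppose that (4.8) fails. Then $v_a\le2v_b$. The polygonal path with vertices $x_b,x_{b-1},\dots,x_a$ lies in $K$ and has length at least $Ms_b\ge(k+1)/2$. By (4.7) and the Cauchy–Schwarz inequality, its total turning is
$$\sum_{n=a+1}^{b-1}\theta_n\le\left(2M\log\frac{v_a}{v_b}\right)^{1/2}<\eta.$$
Let $y$ be the point given by Lemma 3.5, and take $g=f(x_b,\cdot)$. For $a\le n\le b$, (E2) and (4.4) give
$$g(x_n)\le-f(x_n,x_b)\le Dv_n\le2Dv_b.$$
Since $g(x_b)=0$, the lemma yields
$$g(y)\le\frac{2Dv_b}{\sqrt k}\le\frac{v_b}4.$$
On the other hand, (4.5) gives
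$$g(y)\ge v_b\,d(x_b,y)\cos\angle_{x_b}(x_{b-1},y)\ge\frac{\sqrt2}5v_b>\frac{v_b}4.$$
This contradiction proves (4.8).

*Step 3. Count the indices with $v_n>\varepsilon$.*

Let $I_0=\{n\mid v_n>1\}$ and $I_i=\{n\mid2^{-i}<v_n\le2^{1-i}\}$ for $i\ge1$. These sets consist of consecutive integers. Put $M_i=(k+1)2^i$. For $n\in I_i$, we have $s_n>\arctan2^{-i}\ge2^{-i-1}$, and therefore $M_is_n\ge(k+1)/2$.

On $I_i$, the total decrease of $\log v_n$ is at most $\Lambda_i$, where $\Lambda_0=\log^+v_1$ and $\Lambda_i=\log2$ for $i\ge1$. If $I_i$ has more than $qM_i$ elements, then $q$ applications of (4.8) give $q\eta^2/(2M_i)\le\Lambda_i$. Setting $A=2(k+1)^2/\eta^2$, we obtain
$$\#I_i\le M_i+\frac{2M_i^2\Lambda_i}{\eta^2}\le A4^i\left(\frac14+\Lambda_i\right).$$
Hence $\#I_0\le A(1+\log^+v_1)$ and $\#I_i\le A4^i$ for $i\ge1$.

Choose $j\ge0$ with $2^{-j}\le\varepsilon<2^{1-j}$. Then
$$\#\{n\mid v_n>\varepsilon\}\le A\left(\log^+v_1+\frac43\,4^j\right)<6A\left(\log^+v_1+\frac1{\varepsilon^2}\right).$$
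Since $6A=C(D)$ and $\{v_n\}$ is nonincreasing, the proof is complete. $\square$

We do not claim that $C(D)$ is optimal. The exponent of $\varepsilon$ is optimal, as the following adaptation of the planar example in [8] shows.

Let $X=K$ be the closed Euclidean disc of radius $1/2$ centered at $0$, and let $J$ be the rotation by $\pi/2$. For $\omega>0$, put $f(z,y)=\omega\langle Jz,y\rangle$. Every $x\in K$ can be written as
$$x=z+\arctan(\omega\|z\|)\frac{Jz}{\|z\|}$$
with $z\in K$, where the last term is read as $0$ if $z=0$. The convex function $f(z,\cdot)+\Phi_x$ has zero gradient at $z$, so $z=R_fx$. Thus $v_j=\omega\|x_j\|$ and $\|x_{j-1}\|^2\le(1+\omega^2)\|x_j\|^2$. For a given $n$, the choice $\omega=n^{-1/2}$ and $\|x_0\|=1/2$ yields
$$\tan d(x_{n-1},x_n)\ge\frac1{2\sqrt{en}}.$$

## 5. SOLVABILITY, APPROXIMATION, AND MINIMAX THEOREMS

We first record an Ekeland-type principle for monotone bifunctions.

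**Theorem 5.4.** *Let $K$ be a nonempty bounded closed convex subset of a complete CAT(1) space, and let $f$ satisfy (E1)–(E4). For every $\varepsilon>0$, there is $z\in K$ such that*
$$f(z,y)+\varepsilon d(z,y)\ge0$$
*for all $y\in K$. In particular, $\inf_KG_f=0$, and the solutions are exactly the minimizers of $G_f$.*

*Proof.* Apply Theorem 4.3 to any $x_0\in K$. The resulting point satisfies $G_f(z)\le\varepsilon\operatorname{diam}K$ by (E2). The last assertion follows from Lemma 2.2. $\square$

We do not assert that this infimum is always attained. It is attained under the following condition, which holds for every nonempty closed convex subset of an admissible space.

**Theorem 5.5.** *Let $K$ be a nonempty closed convex subset of a complete CAT(1) space $X$. Suppose that $K\subset\bar B(p,\pi/2)$ and $d(p,K)<\pi/2$ for some $p\in X$. Then $\operatorname{Equil}f\ne\emptyset$ for every $f\colon K\times K\to\mathbb R$ satisfying (E1)–(E4).*

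*Proof.* Let $z=R_fp$. For $w\in K\setminus\{z\}$, we have $d(z,w)<\pi$ and $\cos d(p,w)\ge0$. Hence (4.6) gives
$$f(z,w)\ge-d(z,w)\cot d(z,w)\ge-1.\tag{5.9}$$
Applying this to $\lambda f$ and using (E2), we get $G_f(R_{\lambda f}p)\le1/\lambda$ for every $\lambda>0$. Thus the closed convex sets
$$K_\varepsilon=\{w\in K\mid G_f(w)\le\varepsilon\}\qquad(\varepsilon>0)$$
are nonempty, and $d(p,K_1)<\pi/2$.

The bifunction $f_1(w,y)=G_f(y)-G_f(w)$ satisfies (E1)–(E4) on $K_1$. Let $u=R_{f_1}p$. If $G_f(u)=0$, then $u$ is a solution by Lemma 2.2. Otherwise, choose $r\in\,]0,\pi/2[$ such that $t\cot t<G_f(u)/2$ for $r<t<\pi$. For $0<\varepsilon\le G_f(u)/2$ and $w\in K_\varepsilon$, inequality (5.9) for $f_1$ gives
$$d(u,w)\cot d(u,w)\ge G_f(u)-G_f(w)\ge\frac{G_f(u)}2.$$
Hence these nested sets $K_\varepsilon$ lie in $\bar B(u,r)$. By Lemma 2.1 they have a common point, which is a solution by Lemma 2.2. $\square$

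An asymptotic center of $\{x_n\}$ is a minimizer of $\limsup_nd(x_n,\cdot)$. The sequence is $\Delta$-convergent to $u$ if $u$ is the unique asymptotic center of every subsequence. In a complete CAT(1) space, a sequence with $\inf_y\limsup_nd(x_n,y)<\pi/2$ has exactly one asymptotic center [6]. If the space is also admissible, the metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies $d(P_Cu,w)\le d(u,w)$ for $w\in C$; see [6, 11].

The following theorem removes the convex hull finite property and the condition $\operatorname{diam}X<\pi/2$ from [11, Theorem 5.8]. It also gives a bound independent of $X$, $f$, and the initial point.

**Theorem 5.6.** *Let $K$ be a nonempty closed convex subset of an admissible complete CAT(1) space $X$, and let $f$ satisfy (E1)–(E4). For every $x\in X$, the sequence $x_n=R_f^nx$ is $\Delta$-convergent to a point of $\operatorname{Equil}f$, and*
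$$\tan d(x_n,x_{n+1})\le\sqrt{\frac{C(\pi/2)}n}\qquad(n\ge1).$$

*Proof.* Let $s=d(x_1,x_2)$. If $s>0$, then (4.5), (E2), and (5.9) with $p=x$ give
$$s\tan s\le f(x_2,x_1)\le-f(x_1,x_2)\le s\cot s.$$
Thus $\tan s\le1$. Since the steps are nonincreasing, the estimate holds for $n\le C(\pi/2)$. For larger $n$, apply Theorem 4.3 with initial point $x_1$. By (4.4) and (E2), we also get $G_f(x_n)\to0$.

Theorem 5.5 shows that $\operatorname{Equil}f\ne\emptyset$. For each solution $w$, Theorem 4.2 (ii) gives
$$\cos d(x_n,w)\le\cos d(x_n,x_{n+1})\cos d(x_{n+1},w).$$
Hence $\{d(x_n,w)\}$ is nonincreasing, and every subsequence has a unique asymptotic center $u$. For each $\varepsilon>0$, the set $K_\varepsilon=\{G_f\le\varepsilon\}$ contains a tail of the sequence. Therefore $P_{K_\varepsilon}u$ is also an asymptotic center of the subsequence, so $u\in K_\varepsilon$. It follows that $u$ is a solution.

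Let $u_0$ be the asymptotic center of the whole sequence. Since $u$ and $u_0$ are solutions, both limits below exist, and the choice of $u$ gives
$$\lim_nd(x_n,u)\le\lim_nd(x_n,u_0).$$
Hence $u=u_0$. $\square$

We next determine which radial perturbations define a resolvent. For a continuous function $\varphi\colon[0,\pi/2[\,\to\mathbb R$, put
$$R_f^\varphi x=\{z\in K\mid f(z,y)+\varphi(d(x,y))-\varphi(d(x,z))\ge0\text{ for all }y\in K\}.$$
No differentiability or growth condition is needed in the following characterization.

**Theorem 5.7.** *Let $\varphi\colon[0,\pi/2[\,\to\mathbb R$ be continuous. Consider all choices of an admissible complete CAT(1) space $X$, a nonempty closed convex set $K\subset X$, a bifunction $f$ on $K$ satisfying (E1)–(E4), and a point $x\in X$. Then:*

(i) *$R_f^\varphi x$ is nonempty for all such choices if and only if $\varphi$ is nondecreasing and convex;*

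(ii) *$R_f^\varphi x$ is a singleton for all such choices if and only if $\varphi$ is nondecreasing and strictly convex.*

*Proof.* Let $\varphi$ be nondecreasing and convex, and put $\Psi=\varphi(d(x,\cdot))$. Then $h(z,y)=f(z,y)+\Psi(y)-\Psi(z)$ satisfies (E1)–(E4). By Theorem 5.5, $R_f^\varphi x=\operatorname{Equil}h$ is nonempty.

Suppose that $\varphi$ is also strictly convex, and hence strictly increasing. For $z\ne z'$ and $w=m(z,z')$, we have
$$2\Psi(w)<\Psi(z)+\Psi(z').$$
Indeed, this follows from strict convexity if $d(x,z)\ne d(x,z')$. Otherwise (2.1) gives $d(x,w)<d(x,z)$. If both $z$ and $z'$ belonged to $R_f^\varphi x$, we would obtain
$$0\le h(z,w)+h(z',w)\le\frac{f(z,z')+f(z',z)}2+2\Psi(w)-\Psi(z)-\Psi(z')<0.$$
This proves both sufficiency assertions.

Conversely, suppose that $R_f^\varphi x$ is always nonempty, and put $\psi(t)=\varphi(|t|)$. Let $X=K=I$ be a compact real interval of length less than $\pi/2$ containing $x=0$. Fix $t\in I$. For each $n\ge1$, the bifunction $n(z-t)(y-z)$ satisfies (E1)–(E4). Thus there is $z_n\in I$ such that
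$$\psi(y)\ge a_n(y):=\psi(z_n)+n(t-z_n)(y-z_n)\qquad(y\in I).$$
Taking $y=t$ shows that $z_n\to t$. Since $\psi(z_n)\le a_n(t)\le\psi(t)$, we get $a_n(t)\to\psi(t)$. Hence $\psi$ is the supremum of its affine minorants on $I$, and is convex there. The interiors of these intervals cover $]-\pi/2,\pi/2[$, so $\psi$ is convex. As $\psi$ is even, $\varphi$ is nondecreasing and convex.

If $\varphi$ is not strictly convex, it is affine with some slope $\sigma$ on an interval $[a,b]$, where $0\le a<b<\pi/2$. Taking $X=[0,b]$, $K=[a,b]$, and $f(z,y)=-\sigma(y-z)$, we get $R_f^\varphi0=K$. This proves the necessity in (ii). $\square$

Since Theorem 5.4 allows any finite diameter, it applies to products.

**Theorem 5.8.** *Let $Y$ and $Z$ be nonempty bounded complete CAT(1) spaces, in each of which any two points are joined by a geodesic. Let $L\colon Y\times Z\to\mathbb R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Then*
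$$\inf_{y\in Y}\sup_{z\in Z}L(y,z)=\sup_{z\in Z}\inf_{y\in Y}L(y,z)\in\mathbb R.$$
*If $Y$ and $Z$ are admissible, then $L$ has a saddle point.*

*Proof.* The $\ell^2$-product $K=Y\times Z$ is bounded, complete, and geodesic, and its geodesics have linearly reparametrized geodesics as components. It is CAT(1). Indeed, comparison in each factor reduces this to $\mathbb S^2\times\mathbb S^2$, which has sectional curvature at most $1$ and no closed geodesic shorter than $2\pi$; see [4, II.1A.6 and II.4.16].

The bifunction
$$f((y,z),(y',z'))=L(y',z)-L(y,z')$$
satisfies (E1)–(E4). For each $\varepsilon>0$, Theorem 5.4 gives $(y,z)\in K$ with
$$\sup_{z'\in Z}L(y,z')\le\inf_{y'\in Y}L(y',z)+\varepsilon\operatorname{diam}K.$$
Both sides are therefore finite. Since $\sup\inf L\le\inf\sup L$ always holds, the first assertion follows.

Suppose that $Y$ and $Z$ are admissible. The function $P=\sup_zL(\cdot,z)$ is convex, lower semicontinuous, and finite somewhere. Apply Theorem 5.5 to $P(y')-P(y)$ on a nonempty sublevel set of $P$. This gives a minimizer of $P$. Similarly, $\inf_yL(y,\cdot)$ has a maximizer. By the minimax equality, these two points form a saddle point. $\square$

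By rescaling the metric, Theorem 5.4 and the minimax equality hold for CAT($\kappa$) spaces with any $\kappa>0$. We close with two examples concerning the hypotheses.

First, the curvature bound cannot be omitted. Let $K$ be the set of probability vectors in $\ell^1$, with the metric of the strictly convex norm $\|\cdot\|_1+\|\cdot\|_2$. This space is bounded, complete, and uniquely geodesic. Wald's game of choosing the larger integer gives the bifunction
$$f(z,y)=\sum_{i,j}\operatorname{sgn}(i-j)z_iy_j,$$
which satisfies (E1)–(E4). For the unit vectors $e_j$, we have $f(z,e_j)\to-1$ for every $z\in K$. Thus the conclusion of Theorem 5.4 fails.

Second, convexity cannot be replaced by quasiconvexity, even on a subset of the Hilbert sphere. Let
$$X=\{w\in\ell^2\mid\|w\|=1,\ w_1\ge w_2\ge\dots\ge0\}$$
with the spherical metric. This is an admissible complete CAT(1) space. The function
$$q(w)=\sum_{n=1}^\infty2^{-n}\left(1-\frac{w_n}{w_1}\right)$$
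is positive and continuous, and its infimum is $0$. As a quotient of linear functionals with positive denominator, it is monotone along every geodesic. Hence
$$f(z,y)=\frac{q(y)-q(z)}{q(y)+q(z)}$$
is continuous, satisfies (E1) and (E2), and is quasiconvex and quasiconcave in each variable. Nevertheless, $\inf_yf(z,y)=-1$ for every $z$, and $\sup_zf(z,y)=1$ for every $y$. The quasiconvex versions of Theorems 5.4, 5.5, and 5.8 are therefore false.

In this last example, the sets $\{q\le\varepsilon\}$, $\varepsilon>0$, are nested, nonempty, closed, and convex, and their intersection is empty. Thus the results of this section hold in spaces where the conclusion of Lemma 2.1 fails for the whole space.
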